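\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ecc}{\operatorname{ecc}}

\begin{document}

\title{Near-Exact Diameter in Linear Space and Logarithmically Many Rounds for Graphs of Low Doubling Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized MapReduce algorithm that approximates the diameter $\Delta$, the radius and all eccentricities of a connected undirected graph of low doubling dimension within a factor $1+\eta$. It runs in $O(\log\Delta)$ rounds with linear global space and $n^\epsilon$ local space, for any constant $\epsilon\in(0,1)$. Edges may have polynomially bounded positive integer weights. For $\eta\ge1/\log n$, the doubling dimension may be as large as $c\epsilon\log n/(\log\log n)^2$, for an absolute constant $c>0$. Under the same assumptions and within the same bounds we obtain a $(2+\eta)$-approximation to $k$-center, for every $k$.

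The linear-space algorithm of Ceccarello, Pietracaprina, Pucci and Upfal has ratio $O(\log^3n)$, and its round bound is polynomial in $n$ for constant doubling dimension. Later parallel shortest-path algorithms reach ratio $1+\eta$ with superlinear space and at a cost exponential in the dimension. Our round bound for the diameter is optimal in constant dimension, assuming the one-cycle versus two-cycles conjecture. The main tool is a linear-space padded decomposition whose round complexity is logarithmic in the padding radius, for radii between $2^{(\log\log n)^2}$ and $n$.
\end{abstract}

\section{Introduction}

Large networks are commonly analyzed on platforms where no machine can hold more than a small part of the input, and where the total memory barely exceeds the input size. The running time is then governed by the number of communication rounds. Distance problems are especially difficult in this setting. Breadth-first search respects the memory limits but advances by one edge per round, whereas path doubling takes logarithmically many rounds but may need quadratic space.

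Ceccarello, Pietracaprina, Pucci and Upfal \cite{CPPU15} showed that graph decomposition offers a compromise. Consider an unweighted connected graph with $n$ nodes, $m$ edges, diameter $\Delta$ and doubling dimension $b$. With $O(m)$ global space and $n^\epsilon$ local space, their main theorem \cite[Theorem 4]{CPPU15} gives an $O(\log^3n)$-approximation to $\Delta$ in
\begin{equation}\label{old}
O\left(\left\lceil\frac{\Delta\log^{4/b}n}{\max\{m^{1/3}n^{\epsilon/6},n^{\epsilon'}\}^{1/b}}\right\rceil\log^2n\right)
\end{equation}
rounds, for any constant $\epsilon'<\epsilon$. They also obtain an $O(\log^3n)$-approximation to $k$-center for $k=\Omega(\log^2n)$. Since $\Delta=\Omega(n^{1/b})$, the bound \eqref{old} is $n^{\Omega(1)}$ for every constant $b$.

We show that in low dimension the space of breadth-first search and the round complexity of path doubling can be achieved together, with almost no loss of accuracy. Let $\eta\in(0,1]$ and suppose that
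\begin{equation}\label{range}
b\le\frac{c\,\epsilon\log n}{\log\log n\cdot\log(\eta^{-1}\log n)},
\end{equation}
where $c>0$ is an absolute constant. With the same memory as in \cite{CPPU15}, we compute in $O(\log\Delta)$ rounds, with high probability, a $(1+\eta)$-approximation to the diameter, the radius and every eccentricity, and a $(2+\eta)$-approximation to $k$-center for any given $k$ (Theorem~\ref{main}). Polynomially bounded positive integer weights are allowed. The constants in the round and space bounds depend neither on $b$ nor on $\eta$. Under the one-cycle versus two-cycles conjecture, $o(\log\Delta)$ rounds do not suffice for a $1.01$-approximation to the diameter, even when $b=O(1)$ (Theorem~\ref{lower}).

For $\eta\ge1/\log n$, condition \eqref{range} admits $b=\Theta(\log n/(\log\log n)^2)$. By comparison, \eqref{old} is $\Omega(\Delta)$ once $b\ge\log n/(2\log\log n)$. We therefore cover, up to an $O(\log\log n)$ factor in $b$, the whole range in which \eqref{old} improves on breadth-first search. The ratio of \cite{CPPU15} holds for every $b$, while we make no claim outside \eqref{range}.

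The polylogarithmic ratio in \cite{CPPU15} comes from measuring distances in the quotient graph of a clustering. We use clusters only to decide which machine sees which edges, so their radius does not affect the approximation. We cover the graph with clusters of linear total size such that every ball of radius $\sigma$ lies inside one of them. The machines holding the clusters then build an accurate sparse summary of the graph at a distance scale larger by a factor $\sigma^{\Omega(1)}$, and we repeat. The main technical step is to find the cover in $O(\log\sigma)$ rounds, although there is no room to store the balls individually.

Section~\ref{previous} reviews related results and the techniques that we borrow. Section~\ref{clustering} develops the decomposition and the cover. Section~\ref{diameter} constructs the summaries and applies them to diameter and $k$-center. Section~\ref{MR} gives the MapReduce implementation, the main theorem and the lower bound, and Section~\ref{conclusions} lists open problems.

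\section{Previous work}\label{previous}

The approach of \cite{CPPU15} was extended to weighted graphs in \cite{CPPU16}, again with ratio $O(\log^3n)$ and with clusters that grow by one edge per step.

The strongest later bounds that we know for sublinear local memory come from parallel shortest paths. Andoni, Stein and Zhong \cite{ASZ20} and Li \cite{Li20} compute $(1+\eta)$-approximate single-source distances with depth $\mathrm{poly}(\eta^{-1}\log n)$ and work $m\,\mathrm{poly}(\eta^{-1}\log n)$; see \cite{RGHZL22} for a deterministic algorithm. Simulating these algorithms gives a $(2+\eta)$-approximation to the diameter of any graph. Running them from the $(2/\eta)^{O(b)}$ points of a net gives ratio $1+\eta$. This route uses superlinear space and polylogarithmically many rounds per source, and the factor $(2/\eta)^{O(b)}$ multiplies either the rounds or the space. Within the range \eqref{range}, we remove all of these overheads.

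The distance sketches of \cite{DN19} also use superlinear space and polylogarithmically many rounds. Dory and Matar \cite{DM24} and Chang and Quek \cite{CQ26} approximate distances in $\mathrm{poly}(\log\log n)$ rounds, but need a machine with memory near-linear in $n$. Oh and Shin \cite{OS26} approximate the diameter of a point set in a doubling metric in $O(1)$ rounds. There the metric is given, whereas our input is an edge list.

Our decomposition combines two known ideas. Doubly exponential memory budgets were used for connectivity by Andoni et al.\ \cite{ASSWZ18}. Behnezhad et al.\ \cite{BDELM19} let each node have its own level and analyzed the process by a potential along a path, and our argument is modeled on theirs. Clustering by random shifts is due to Miller, Peng and Xu \cite{MPX13}, and Lemma~\ref{shifts} is a discrete form of a bound in \cite{MPVX15}. Run directly, that clustering takes a number of rounds proportional to the cluster radius. Collecting balls by doubling \cite{LW10} is fast but stores a ball at every node. Linear-space substitutes are known for problems on forests \cite{BBF22}.

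Our summaries adapt the superclustering and interconnection method of Elkin and Peleg \cite{EP04}, with separated sets of centers as in \cite{EM19}. For $k$-center we use the threshold method of Hochbaum and Shmoys \cite{HS85}.

\section{Clustering algorithm}\label{clustering}

Throughout, $\epsilon\in(0,1)$ is a constant, $n$ is sufficiently large, and logarithms are binary. ``With high probability'' means with probability at least $1-n^{-C}$, for any prescribed constant $C$. We set
\[
\lambda=\lceil\log n\rceil,\qquad q=n^{\epsilon/8}.
\]

In this section $U$ is an arbitrary unweighted graph with at most $n$ nodes, possibly disconnected, and $\sigma$ is an integer with $2^{(\log\log n)^2}\le\sigma\le n$. A \emph{cluster} is a set of nodes, not necessarily connected. Its \emph{weak diameter} is the largest distance in $U$ between two of its nodes.

Algorithm {\tt PARTITION} maintains a partition into clusters and its quotient graph $Q$, in which two clusters are adjacent if an edge of $U$ joins them. A cluster uses the identifier of its smallest member and draws fresh random bits from that member's private supply. All ties and arbitrary choices are resolved by identifiers. Each cluster has a \emph{level}, and level $\ell$ has budget $\beta_\ell=\lambda^{8(7/6)^\ell}$. Let $L=O(\log\lambda)$ be the first index with $\beta_L>n$, and let $\rho$ be the least power of two that is at least $\lambda^7$.

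Let $Q_\ell$ be the subgraph of $Q$ induced by the nodes of level $\ell$. For such a node $x$, let $B(x)$ be its ball of radius $\rho$ in $Q_\ell$. The \emph{list} of $x$ consists of the $\min\{|B(x)|,\lceil\beta_\ell\rceil\}$ nodes of $B(x)$ nearest to $x$ in $Q_\ell$. We call $x$
\begin{itemize}
\item \emph{full}, if $|B(x)|\ge\beta_\ell$;
\item \emph{attached}, if it is not full and some node of $B(x)$ has a neighbor of higher level in $Q$;
\item \emph{free}, otherwise.
\end{itemize}
Let $T_1$ be the least integer with $(2/\lambda)^{T_1}(2\sigma+1)\lambda^{3L}<1$, let $T_2=2L+\lceil2\log\sigma/\log\lambda\rceil$, and let $T=T_1+T_2$. The bounds on $\sigma$ give $T=O(\log\sigma/\log\lambda)$ and $T\le\lambda$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} {\tt PARTITION}$(U,\sigma)$
\begin{enumerate}
\item Start from singletons and repeat the following $\lceil160\log\lambda\rceil$ times. Every nonisolated node of $Q$ points to a neighbor and takes one of two colors at random. Among the nodes that point to the opposite color, those of the more frequent color merge into their targets.

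Then set aside the isolated nodes of $Q$ as finished clusters, and give level $0$ to the others.
\item Perform $T$ \emph{epochs}. In an epoch, every node $z$ of level $\ell$ is marked with probability $\lambda^2/\beta_\ell$ and draws an integer shift $g_z\ge0$ with $\Pr(g_z\ge j)=(1-\lambda^{-5})^j$. Groups are formed at all levels $\ell$ as follows, and then each group is merged into one cluster.
\begin{enumerate}
\item A full node selects a marked node of its list, or itself if there is none. Full nodes with the same selection form a group of level $\ell+1$.
\item A free node $x$ selects the $z\in B(x)$ that maximizes $g_z-d_{Q_\ell}(x,z)$. Free nodes with the same selection form a group of level $\ell$.
\item An attached node $x$ points to a higher-level neighbor of $B(x)$. It follows pointers until it reaches a full or free node, and joins the group of that node.
\end{enumerate}
\item Return all clusters.
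\end{enumerate}
\hrule\medskip

Levels never decrease and never exceed $L$. A node that is not free ends the epoch in a cluster of strictly higher level.

\begin{lemma}\label{local}
There is an absolute constant $a\ge1$ such that every returned cluster has weak diameter at most $\sigma^a$. Moreover, once the outcome of Step 1 is fixed, the cluster of a node $v$ is determined by the random bits of the nodes within distance $\sigma^a$ of $v$.
\end{lemma}
\begin{proof}
Let $D$ be a deterministic strict upper bound on the current weak diameters. An iteration of Step 1 at most triples $D$, so $D=\lambda^{O(1)}$ after that step. In an epoch, pointer chains have at most $L$ pointers, each spanning at most $\rho+1$ edges of $Q$. Thus a group has diameter $O(L\rho)$ in $Q$, and $D$ grows by a factor $O(L\rho)=\lambda^{O(1)}$.

The group of $x$ and its level are determined by a ball of radius $O(L\rho)$ around $x$ in $Q$, together with the levels, marks and shifts in that ball. Hence the radius in $U$ on which a node's cluster and level depend increases by $O(L\rho D)$. After $T$ epochs both quantities are $\lambda^{O(T)}=\sigma^{O(1)}$.
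\end{proof}

\begin{lemma}\label{shifts}
At the start of an epoch, let $Y$ be a set of nodes with pairwise distances at most $2\lambda^3$ in $Q_\ell$. For every integer $j\ge1$, the free nodes of $Y$ make more than $j$ distinct selections with probability at most $\lambda^{-j}+ne^{-\lambda^2}$.
\end{lemma}
\begin{proof}
Except with probability $ne^{-\lambda^2}$, no shift exceeds $\rho$. In that case the selection of a free node $x$ maximizes $g_z-d_{Q_\ell}(x,z)$ over its whole component of $Q_\ell$. Fix $y\in Y$ and let $\xi_z=g_z-d_{Q_\ell}(y,z)$ for $z$ in this component. Every $z$ selected by a free node of $Y$ then has $\xi_z\ge\max\xi-4\lambda^3$. It remains to bound the probability that more than $j$ nodes satisfy this inequality.

Rank the nodes by decreasing $\xi_z$. Condition on the set of the first $j$ nodes and on the shifts of all the others, and let $\tau$ be the largest $\xi_z$ among the others. The $j$ leading shifts are now independent, and each is conditioned only on being at least some threshold. By memorylessness, each takes any given value with probability at most $\lambda^{-5}$. Our event requires all $j$ leading values $\xi_z$ to lie in $[\tau,\tau+4\lambda^3]$. This has probability at most $((4\lambda^3+1)\lambda^{-5})^j\le\lambda^{-j}$.
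\end{proof}

\begin{theorem}\label{padded}
For every outcome of Step 1 and every node $v$, the ball of radius $2\sigma$ around $v$ is contained in one cluster of {\tt PARTITION}$(U,\sigma)$ with probability at least $1-1/\sigma$.
\end{theorem}
\begin{proof}
A cluster set aside in Step 1 is a whole component, so assume that the cluster of $v$ is not set aside. Let $X$ be the evolving set of nodes of $Q$ that meet the ball. We first show that, except with probability $n^{-\omega(1)}$, the induced graph $Q[X]$ has diameter at most $2\lambda^3$ after $T_1$ epochs.

Fix $u$ in the ball. We maintain a walk in $Q[X]$ from the cluster of $v$ to that of $u$, in which consecutive entries are equal or adjacent. Initially it is the image of a shortest path. The walk consists of an \emph{active} prefix, initially all of it, and a \emph{frozen} suffix. An active entry of level $\ell$ has potential $\lambda^{3(L-\ell)}\ge1$, so the initial potential is at most $(2\sigma+1)\lambda^{3L}$.

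Before each epoch, cut the active prefix into blocks of exactly $\lambda^2$ entries, and freeze the fewer than $\lambda^2$ entries left at its end. After the epoch, replace every entry by its new cluster and erase the loops inside each block. Loop erasure preserves the endpoints of a block, so we still have a walk in $Q[X]$. Consider a block whose minimum level before the epoch is $\mu$, and put $\phi=\lambda^{3(L-\mu)}$.

Suppose that the block has an entry of level above $\mu$. From any entry of level $\mu$, the block leads through fewer than $\lambda^2\le\rho$ edges of $Q_\mu$ to a node with a higher-level neighbor. So no entry of level $\mu$ is free, and all entries end above level $\mu$. The potential of the block falls from at least $\phi$ to at most $\lambda^2\phi/\lambda^3=\phi/\lambda$.

Suppose instead that all entries have level $\mu$. By Lemma~\ref{shifts} with $j=\lambda$, the free entries fall into at most $\lambda$ groups, except with probability $n^{-\omega(1)}$. After loop erasure, at most $\lambda$ entries of level $\mu$ remain. The potential falls from $\lambda^2\phi$ to at most $\lambda\phi+\phi/\lambda\le2\lambda\phi$.

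Take a union bound over all nodes $u$, blocks and epochs. Except with probability $n^{-\omega(1)}$, every epoch multiplies the potential of every walk by at most $2/\lambda$. After $T_1$ epochs the potential is below $1$, so all entries are frozen, and there are at most $\lambda^2T_1\le\lambda^3$ of them. This proves the bound on the diameter of $Q[X]$, and further merges preserve it.

Call one of the last $T_2$ epochs \emph{calm} if, at its start, all nodes of $X$ are free and have the same level. If $X$ has several levels, then no node of minimum level is free, by the argument above and because $2\lambda^3\le\rho$. Hence the minimum level of $X$ rises. If $X$ has one level and some node is not free, the maximum level rises. So at most $2L$ of these epochs are not calm, and at least $2\log\sigma/\log\lambda$ are calm.

Whether an epoch is calm is decided before its shifts are drawn. By Lemma~\ref{shifts} with $j=1$, a calm epoch merges $X$ into a single node with conditional probability at least $1-2/\lambda$. The total failure probability is therefore at most
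\[
(2/\lambda)^{2\log\sigma/\log\lambda}+n^{-\omega(1)}\le\sigma^{-3/2}+n^{-\omega(1)}\le1/\sigma.\qedhere
\]
\end{proof}

\subsection{Covers of linear size}

Taking $\lambda$ independent partitions would capture every ball with high probability, but would multiply the space by $\lambda$. We repeat only where the first partition fails.

Algorithm {\tt COVER}$(U,\sigma)$ runs {\tt PARTITION}$(U,\sigma)$ and finds the set $Z$ of nodes whose ball of radius $2\sigma$ is not contained in their cluster. It then runs {\tt PARTITION} on the disjoint union of $\lambda$ copies of $U[Z]$, and returns the clusters of both runs, viewed as sets of nodes of $U$. We say that $U$ is \emph{$\sigma$-small} if every ball of radius $\sigma^a$ has at most $q$ nodes.

\begin{lemma}\label{cover}
Let $U$ be $\sigma$-small, with $m_U$ edges. With high probability, the graph of the second run has at most $n$ nodes and $n+m_U$ edges, every returned cluster has at most $q$ nodes, and every ball of radius $\sigma$ in $U$ lies in a returned cluster. In particular, the subgraphs induced by the clusters have total size $O(n+m_U)$.
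\end{lemma}
\begin{proof}
Fix the outcome of Step 1 in the first run. By Theorem~\ref{padded}, the expected numbers of nodes and edges of $U[Z]$ are at most $n/\sigma$ and $m_U/\sigma$. By Lemma~\ref{local}, changing the bits of one node changes the membership in $Z$ of at most $q$ nodes, each of degree less than $q$. Both counts thus change by at most $q^2\le n^{1/4}$. By the bounded differences inequality \cite{McD89}, each exceeds its mean by $n/(2\lambda)$ with probability at most $\exp(-\sqrt n/(2\lambda^2))$. Since $\sigma\ge2\lambda$, the first claim follows. The bound on cluster sizes follows from Lemma~\ref{local}.

Suppose that the ball of radius $\sigma$ around $v$ meets two clusters of the first run. It is contained in the ball of radius $2\sigma$ around each of its nodes, so all its nodes are in $Z$. It is therefore also the ball of radius $\sigma$ around $v$ in $U[Z]$. Given Step 1 of the second run, the copies evolve independently, and all of them split this ball with probability at most $\sigma^{-\lambda}$. A union bound over $v$ completes the proof.
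\end{proof}

\section{Diameter estimation}\label{diameter}

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, $m$ edges and positive integer weights bounded by a fixed polynomial in $n$. Write $\dist$ for its shortest-path metric and $\ecc(v)=\max_u\dist(v,u)$. The diameter $\Delta$ and the radius are the largest and the smallest eccentricity.

\begin{definition}
The \emph{doubling dimension} of $G$ is the least integer $b\ge1$ for which, for every real $R>0$, each ball of radius $2R$ is contained in a union of $2^b$ balls of radius $R$.
\end{definition}

Let $0<r\le D$. Applying the definition $\lceil\log(2D/r)\rceil$ times gives the standard packing bound: a set $S$ whose pairwise distances lie in $(r,D]$ satisfies
\begin{equation}\label{packing}
|S|\le(4D/r)^b.
\end{equation}
Given $\eta\in(0,1]$, set
\[
\delta=\frac{\eta}{20\lambda},\qquad\kappa=\lceil\log\log n\rceil,\qquad K=\left\lceil\frac{100(\kappa+1)}{\delta}\right\rceil,\qquad s=K^{\kappa+1}.
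\]
Then $s\ge2^{(\log\log n)^2}$, $s\ge100/\eta$, and $\log s=O(\log\log n\cdot\log(\eta^{-1}\log n))$. We fix the absolute constant $c$ so that \eqref{range} implies
\begin{equation}\label{fits}
s^{(5a+5)b}\le q.
\end{equation}

Let $H$ be a weighted graph with metric $d_H$. A \emph{$t$-net} of a node set $S$ is a maximal subset of $S$ whose pairwise distances in $H$ exceed $t$. The next algorithm replaces $H$ by a sparse graph on an $r$-net. All distances in it are measured in $H$, and $t_j=K^jr$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2:} {\tt REDUCE}$(H,r)$
\begin{enumerate}
\item Let $A_0$ be an $r$-net of all nodes. For each node $v$, choose $\pi(v)\in A_0$ within distance $r$.
\item For $j=0,\dots,\kappa$:
\begin{enumerate}
\item Call $x\in A_j$ \emph{crowded} if at least $D_j=2^{2^j+1}$ nodes of $A_j$ are within distance $t_{j+1}$ of $x$. Let $A_{j+1}$ be a $2t_{j+1}$-net of the crowded nodes.
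\item Join each crowded node to a \emph{parent} in $A_{j+1}$ within distance $2t_{j+1}$, possibly itself. Join each other node of $A_j$ to all nodes of $A_j$ within distance $t_{j+1}$. These edges are called \emph{shortcuts}, and their weights are the distances between their endpoints.
\end{enumerate}
\item Call an edge $\{u,v\}$ of $H$ \emph{heavy} if its weight $w$ exceeds $t_1/2$. For each heavy edge, create an edge $\{\pi(u),\pi(v)\}$ of weight $w+2r$.
\item Return the graph $H'$ on $A_0$ formed by the edges of Steps 2 and 3, dropping loops and keeping the lightest of any parallel edges.
\end{enumerate}
\hrule\medskip

\begin{lemma}\label{reduce}
Let $H$ be connected, with at most $n$ nodes. Then {\tt REDUCE}$(H,r)$ creates at most $8n$ shortcuts, each of weight at most $sr$, and for all $x,y\in A_0$,
\[
d_H(x,y)\le d_{H'}(x,y)\le(1+\delta)\,d_H(x,y)+\delta sr.
\]
\end{lemma}
\begin{proof}
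The balls of radius $t_{j+1}$ around the nodes of $A_{j+1}$ are disjoint, so $|A_{j+1}|\le|A_j|/D_j$. Hence $|A_j|\le n2^{-(2^j-1+j)}$, and iteration $j$ creates at most $|A_j|D_j\le4n/2^j$ shortcuts. Since $D_\kappa>n$, no node is crowded in iteration $\kappa$. All shortcuts therefore weigh at most $t_{\kappa+1}=sr$. No edge of $H'$ is lighter than the distance in $H$ between its endpoints, which gives the lower bound on $d_{H'}$.

Let $\pi_0(v)=\pi(v)$. If $\pi_j(v)$ is crowded in iteration $j$, let $\pi_{j+1}(v)$ be its parent. The \emph{height} $h(v)\le\kappa$ is the first $j$ for which it is not crowded. For $j\le h(v)$, both $d_H(v,\pi_j(v))$ and $d_{H'}(\pi(v),\pi_j(v))$ are at most $r+2(t_1+\dots+t_j)\le3t_j$.

Let $P$ be a shortest path from $x$ to $y$ in $H$, of weight $W$. Two nodes $u,v$ of $P$ form a \emph{link of type $j$} if $\min\{h(u),h(v)\}=j$ and $d_H(u,v)\le t_{j+1}/2$. In that case $\pi_j(u)$ and $\pi_j(v)$ are nodes of $A_j$ at distance at most $d_H(u,v)+6t_j\le t_{j+1}$, and one of them is not crowded. They are thus equal or joined by a shortcut, and
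\[
d_{H'}(\pi(u),\pi(v))\le d_H(u,v)+12t_j.
\]
The endpoints of a heavy edge of $P$ form a \emph{heavy link}, for which the same inequality holds with $2r$ in place of $12t_j$. Any two consecutive nodes of $P$ form a link of some kind.

Choose a subsequence of $P$ from $x$ to $y$ in which consecutive nodes form links, with as few nodes as possible. No subpath of weight at most $t_{j+1}/2$ contains three chosen nodes of height $j$, since the outer two would form a link and the nodes between them could be dropped. So at most $2(2W/t_{j+1}+1)$ chosen nodes have height $j$. A link of type $j$ has such an endpoint, so the subsequence has at most $4(2W/t_{j+1}+1)$ links of type $j$. It has at most $2W/t_1$ heavy links. As $\pi(x)=x$ and $\pi(y)=y$,
\[
d_{H'}(x,y)-W\le\frac{4W}{K}+\sum_{j=0}^{\kappa}\left(\frac{96W}{K}+48t_j\right)
\le\frac{100(\kappa+1)}{K}W+96t_\kappa\le\delta W+\delta sr.\qedhere
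\]
\end{proof}

We apply {\tt REDUCE} at geometrically increasing scales. Let $r_i=s^i$, $H_0=G$ and $H_{i+1}=\mbox{\tt REDUCE}(H_i,r_i)$. Write $N_i$ and $d_i$ for the node set and the metric of $H_i$. Let $p_i:V\to N_i$ be the composition of the first $i$ maps $\pi$.

\begin{lemma}\label{hierarchy}
The following hold for $0\le i\le\lambda$.
\begin{enumerate}
\item[(a)] $\dist\le d_i$ on $N_i$, and $\dist(v,p_i(v))\le2r_i/s$ for all $v\in V$.
\item[(b)] $d_i\le(1+\eta/4)\dist+\delta r_i$ on $N_i$, and $d_i\le(1+\eta/4)\dist$ on $N_{i+1}$.
\item[(c)] Distinct $x,y\in N_i$ satisfy $\dist(x,y)>r_i/(2s)$.
\item[(d)] $H_i$ has at most $m+8n$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
All claims are clear for $i=0$, so let $i\ge1$. Part (a) follows from Lemma~\ref{reduce} and $r_0+\dots+r_{i-1}\le2r_i/s$.

Let $\alpha=(1+\delta)/(1-\delta)$, so that $\alpha^\lambda\le e^{3\delta\lambda}\le1+\eta/4$. Assume inductively that $d_{i-1}\le\alpha^{i-1}\dist$ on $N_i$. Lemma~\ref{reduce} gives $d_i\le(1+\delta)\alpha^{i-1}\dist+\delta r_i$ on $N_i$. For distinct nodes of $N_{i+1}$ we have $r_i<d_i$, and rearranging gives $d_i\le\alpha^i\dist$. This proves (b). Distinct nodes of $N_i$ satisfy $r_{i-1}<d_{i-1}\le2\dist$, which proves (c).

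The shortcuts in $H_i$ weigh at most $r_i$, so none is heavy in the next call. The number of heavy edges therefore never increases from one call to the next, and (d) follows.
\end{proof}

Let $I$ be the first index with $|N_I|\le q$, and define
\[
\ecc'(v)=\max_{y\in N_I}d_I(p_I(v),y)+4r_I/s.
\]

\begin{theorem}\label{estimate}
If \eqref{range} holds, then $I$ exists, $s^{I+7}\le\Delta$, and $\ecc(v)\le\ecc'(v)\le(1+\eta)\ecc(v)$ for every $v\in V$.
\end{theorem}
\begin{proof}
Suppose that $i\le\lambda$ and $|N_i|>q$, as is the case for $i=0$. By \eqref{fits}, \eqref{packing} and Lemma~\ref{hierarchy}(c),
\[
s^{10b}\le q<(8s\Delta/r_i)^b,
\]
so $\Delta\ge s^8r_i$. Since $\Delta=n^{O(1)}<s^\lambda$, we get $1\le I\le\lambda$. Taking $i=I-1$ gives $\Delta\ge s^7r_I$.

Lemma~\ref{hierarchy}(a) and the triangle inequality give $\ecc(v)\le\ecc'(v)$. By parts (a) and (b),
\[
\ecc'(v)\le(1+\eta/4)(\ecc(v)+2r_I/s)+\delta r_I+4r_I/s\le(1+\eta/4)\ecc(v)+r_I.
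\]
Finally, $r_I\le\Delta/s\le2\ecc(v)/s\le\eta\ecc(v)/2$.
\end{proof}

\subsection{Approximation to $k$-center}

Let $1\le k<n$, and let $R^*$ be the minimum of $\max_v\dist(v,M)$ over all sets $M$ of $k$ nodes. Let $J\ge0$ be the first index with $|N_{J+1}|\le k$. By Lemma~\ref{hierarchy}(c), $J\le\log_s\Delta+2<\lambda$. If $J\ge2$, put $i=J-2$ and $S=N_{i+1}$. Otherwise put $i=0$ and $S=V$.

We perform a binary search over the thresholds $t\in\{0,r_i,2r_i,\dots,8s^2r_i\}$. A probe computes a $t$-net of $S$ in $H_i$, and \emph{succeeds} if the net has at most $k$ nodes. The search keeps a failed lower threshold and a successful upper threshold until they are adjacent, and returns the net of the upper one. It does not require success to be monotone in $t$.

\begin{theorem}\label{kcenter}
The search makes $O(\log s)$ probes and returns at most $k$ centers, such that every node of $G$ is within distance $(2+\eta)R^*$ of one of them.
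\end{theorem}
\begin{proof}
Since $|N_J|>k$, two nodes of $N_J$ share an optimal center. With Lemma~\ref{hierarchy}(a) and (c), this gives $r_J/(4s)<R^*\le2r_J$. Let $\gamma=1+\eta/4$ if $J\ge2$, and $\gamma=1$ otherwise. Then $d_i\le\gamma\dist$ on $S$. A probe with $t\ge2\gamma R^*$ succeeds, because no two nodes of its net can share an optimal center. In particular the largest threshold, which is at least $8r_J$, succeeds. The threshold $0$ fails because $|S|>k$.

The search thus ends with a failed threshold $t<2\gamma R^*$ and returns a $(t+r_i)$-net of $S$. If $J\le1$, then $t$ and $R^*$ are integers and the covering radius is at most $t+1\le2R^*$. If $J\ge2$, every node is within distance $2r_i$ of $S$, and $r_i=r_J/s^2<4R^*/s$. The covering radius is then at most $t+3r_i\le(2+\eta/2+12/s)R^*\le(2+\eta)R^*$.
\end{proof}

\section{Distributed implementation and performance analysis}\label{MR}

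As in \cite{CPPU15}, we use the model MR$(M_G,M_L)$ of \cite{PPRSU12}. In each round the data are grouped by key, and each group is processed by one reducer. A reducer may use $M_L$ words of $O(\log n)$ bits, and all reducers together may use $M_G$ words. We count working space as well as input and output, and our reducers run in polynomial time. From now on $M_L=\Theta(n^\epsilon)$. We rely on two known results.

\begin{fact}[\cite{GSZ11,PPRSU12}]\label{sorting}
Sorting and segmented prefix sums on $N=n^{O(1)}$ items take $O(1)$ rounds and $O(N)$ global space.
\end{fact}

In the usual way, these primitives let us contract groups of nodes, aggregate over neighbors, and serve a batch of requests for stored lists. Each operation takes $O(1)$ rounds and space linear in its input and output, even when a list is longer than $M_L$.

\begin{fact}[\cite{BFS12}]\label{mis}
Order the nodes of a graph with at most $n$ nodes uniformly at random. In each iteration, select all remaining nodes that precede their remaining neighbors, and delete them together with their neighbors. With high probability the graph is empty after $O(\log^2n)$ iterations, and the selected nodes form a maximal independent set.
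\end{fact}

\begin{lemma}\label{coverMR}
With high probability, {\tt PARTITION}$(U,\sigma)$ takes $O(\log\sigma)$ rounds and $O(n+m_U)$ global space. If $U$ is $\sigma$-small, the same bounds suffice to run {\tt COVER}$(U,\sigma)$, to send the subgraph induced by each cluster to one reducer, and to assign to each node an \emph{owner} cluster that contains its ball of radius $\sigma$.
\end{lemma}
\begin{proof}
An iteration of Step 1 takes $O(1)$ rounds. Suppose that it starts with $N>n/\lambda^{24}$ nonisolated nodes. The pointers contain a forest with at least $N/2$ edges, and these edges are bichromatic independently with probability $1/2$. With high probability at least $N/5$ nodes point to the opposite color, so at least $N/10$ merge into their targets. Since $0.9^{160\log\lambda}\le\lambda^{-24}$, at most $n/\lambda^{24}=n/\beta_0^3$ nodes receive level $0$.

We claim that, with high probability, the number $n_\ell$ of nodes of level $\ell$ never exceeds $n/\beta_\ell^3$. Only groups of full nodes of level $\ell$ can increase $n_{\ell+1}$. The list of a full node has no marked node with probability at most $e^{-\lambda^2}$. If level $\ell$ has a full node, then $n_\ell\ge\beta_\ell$, and a Chernoff bound shows that with high probability at most $2n_\ell\lambda^2/\beta_\ell$ of its nodes are marked. By induction on $\ell$, the number of such groups over all $T\le\lambda$ epochs is at most
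\[
2n\lambda^3/\beta_\ell^4\le n/\beta_\ell^{7/2}=n/\beta_{\ell+1}^3,
\]
which proves the claim.

Lists are computed by truncated doubling, as in \cite{ASZ20}. The lists for radius $1$ are obtained by sorting the edges. To double the radius, $x$ requests the lists of all nodes in its own list, adds the distances, and keeps the best $\lceil\beta_\ell\rceil$ distinct nodes. This is correct because, if $y$ is among the $\lceil\beta_\ell\rceil$ nodes nearest to $x$ and $z$ lies on a shortest path between them, then $z$ is among those nearest to $x$ and $y$ is among those nearest to $z$. The answers occupy $\sum_\ell O(n_\ell\beta_\ell^2)=O(n)$ words. A node that is not full learns all of $B(x)$, so every node can find its type and its selection or pointer. An epoch thus takes $O(\log\rho+L)=O(\log\lambda)$ rounds, and the total is $O(T\log\lambda)=O(\log\sigma)$.

If $U$ is $\sigma$-small, a cluster induces a subgraph of size $O(q^2)$, which fits in a reducer. Given also the degrees in $U$, the reducer knows which nodes have a neighbor outside the cluster. The ball of radius $t$ around $v$ stays in the cluster exactly when no such node is at distance less than $t$ from $v$ in the induced subgraph. This test identifies $Z$ and the possible owners. Lemma~\ref{cover} bounds the space and guarantees that every node has an owner.
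\end{proof}

\begin{lemma}\label{phase}
Assume \eqref{range}, and let $H_i$ be given, with $i\le\log_s\Delta+2$. After $O(\log s)$ rounds of preprocessing, a $t$-net in $H_i$ of any given $S\subseteq N_i$, for any $t\le s^3r_i$, can be computed in $O(1)$ rounds. Moreover, $H_{i+1}$ can be computed in $O(\log s)$ rounds. These bounds hold with high probability, with $O(m)$ global space.
\end{lemma}
\begin{proof}
All weights and thresholds are integers of value $n^{O(1)}$. Let $U$ be the unweighted graph on $N_i$ formed by the edges of $H_i$ of weight at most $s^3r_i$. Let $\sigma=s^5$, which is at most $n$ by \eqref{fits}. By Lemma~\ref{hierarchy}(a) and (c), the nodes of a ball of radius $\sigma^a$ in $U$ have pairwise distances in $G$ in the interval $(r_i/(2s),\,2s^{5a+3}r_i]$. By \eqref{packing} and \eqref{fits}, there are at most $(16s^{5a+4})^b\le q$ of them. Thus $U$ is $\sigma$-small. The preprocessing applies Lemma~\ref{coverMR} and sends the weights along with the edges. By Lemma~\ref{hierarchy}(d), it uses $O(m)$ space.

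Every edge of $H_i$ weighs more than $r_i/(2s)$. A path of weight at most $t\le s^3r_i$ therefore has fewer than $2s^4$ edges, all of them in $U$. So the owner of $v$ can find all nodes within distance $t$ of $v$ in $H_i$, with their exact distances.

A $t$-net of $S$ is a maximal independent set of the graph $F$ that joins nodes of $S$ at distance at most $t$. Give each node a random rank of $O(\log n)$ bits, and send its rank and its membership in $S$ to every cluster that contains it. Each reducer runs $j=O(\log^2n)$ iterations of the process of Fact~\ref{mis}, using distances in its own subgraph. The status of $v$ after $j$ iterations depends only on the ball of radius $2j$ around $v$ in $F$. The nodes of this ball, and the paths that define their incident edges in $F$, lie within $(2j+1)\cdot2s^4\le\sigma$ edges of $v$ in $U$. Hence the owner of $v$ computes the same status as the global process. Only owners report a status, so with high probability the result is a $t$-net.

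The reducers never store $F$. They recompute a neighborhood with Dijkstra's algorithm whenever it is needed, so their working space is linear in their input.

Finally, {\tt REDUCE}$(H_i,r_i)$ computes $\kappa+2$ nets, with thresholds at most $2sr_i$. After each net is distributed to the clusters, the owner of a node determines, as required, its image under $\pi$, whether it is crowded, and its shortcuts. By Lemma~\ref{reduce}, the total output is $O(n)$. Heavy edges are relabeled using Fact~\ref{sorting}. All this takes $O(\kappa)=O(\log s)$ rounds.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1)$ be a constant, and let $\eta\in(0,1]$, possibly depending on $n$. Let $G$ be a connected undirected graph with $n$ nodes, $m$ edges, polynomially bounded positive integer weights, diameter $\Delta$ and doubling dimension
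\[
b\le\frac{c\,\epsilon\log n}{\log\log n\cdot\log(\eta^{-1}\log n)}.
\]
In MR$(M_G,M_L)$ with $M_G=\Theta(m)$ and $M_L=\Theta(n^\epsilon)$, the following can be computed in $O(\log\Delta)$ rounds, with high probability and without knowledge of $b$ or $\Delta$:
\begin{enumerate}
\item a value $\Delta'$ with $\Delta\le\Delta'\le(1+\eta)\Delta$, and estimates of the same quality for the radius and for all eccentricities;
\item a $(2+\eta)$-approximate solution to $k$-center, for any given $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Build $H_1,\dots,H_I$ using Lemma~\ref{phase}, keeping only the current graph and the map $p_i$. By Theorem~\ref{estimate}, this takes $O(I\log s)=O(\log\Delta)$ rounds. The graph $H_I$ has at most $q$ nodes, so one reducer computes all its eccentricities. In $O(1)$ further rounds we obtain every $\ecc'(v)$, and their maximum and minimum. Theorem~\ref{estimate} gives the first claim.

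For the second claim we may assume $k<n$. Build the graphs up to $H_{J+1}$, keeping the last four, and run the search of Theorem~\ref{kcenter}. Its thresholds are at most $8s^2r_i\le s^3r_i$, so Lemma~\ref{phase} applies. The number of rounds is $O((J+1)\log s)$. This is $O(\log\Delta)$, because $J\le\log_s\Delta+2$ and $s\le\Delta$. If fewer than $k$ centers are returned, add arbitrary ones. Both algorithms make $O(\log n)$ calls to randomized subroutines, so a union bound completes the proof.
\end{proof}

For constant $b$, the theorem allows $\eta$ to be as small as $n^{-\Theta(1/\log\log n)}$.

For unweighted graphs, the doubling condition is sometimes imposed only for integer $R$. In that case \eqref{packing} holds with right-hand side $(d+1)(8D/r)^b$, where $d$ is the maximum degree: halve the radii through powers of two, and stop at radius $1$ at the latest. We used \eqref{packing} only in Theorem~\ref{estimate} and Lemma~\ref{phase}. After halving $c$, both proofs go through when $d+1\le\sqrt q$. So Theorem~\ref{main} also holds under this convention when $d+1\le n^{\epsilon/16}$.

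We close with the lower bound. The \emph{one-cycle versus two-cycles conjecture} (see, e.g., \cite{BDELM19}) concerns distinguishing a cycle on $n$ nodes from two cycles on $n/2$ nodes each. We use it in the form stating that $\Omega(\log n)$ rounds are needed to do so with high probability, with local space $O(n^\epsilon)$ and polynomial global space. A short reduction is required because our input is promised to be connected.

\begin{theorem}\label{lower}
There is a constant $b_0$ such that, under this conjecture, no algorithm with local space $O(n^\epsilon)$ and polynomial global space computes, with high probability and in $o(\log\Delta)$ rounds, a value in $[\Delta,1.01\Delta]$ for all connected unweighted graphs of doubling dimension at most $b_0$.
\end{theorem}
\begin{proof}
Given an instance of the cycle problem, delete an edge $\{x,y\}$. Join $x$ to a uniformly random node of the instance, ignoring a loop or a duplicate edge. Then attach a new path of $n$ edges to each of $x$ and $y$. Whenever the resulting graph is connected, its diameter is $2n+\dist(x,y)$. The graph is a union of $O(1)$ paths whose internal nodes have degree two. Hence a ball of radius $2R$ is a union of $O(1)$ paths of length $O(R)$, and the doubling dimension is bounded by a constant $b_0$.

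Run the supposed algorithm, and reject if it exceeds its $o(\log n)$ round bound or its space bounds. Accept if its output lies in $[D,1.01D]$, where $D=5n/2-1$. For two cycles, with probability $1/2$ the random node is not on the cycle of $x$. The graph is then connected with diameter $D$, so we accept with probability at least $1/2-o(1)$.

For one cycle the graph is always connected, and $\dist(x,y)$ takes each value with probability at most $2/n$. A correct output is accepted only if $\Delta\in[D/1.01,1.01D]$, an interval of length less than $n/20$. So we accept with probability at most $1/10+o(1)$. Running $O(\log n)$ independent trials in parallel distinguishes the two cases with high probability in $o(\log n)$ rounds.
\end{proof}

\section{Conclusions}\label{conclusions}

For graphs whose doubling dimension satisfies \eqref{range}, linear global space suffices to approximate the diameter within $1+\eta$, and $k$-center within $2+\eta$, in $O(\log\Delta)$ rounds. The result is asymptotic. Its constants are large, and we have not evaluated it experimentally.

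Two parts of the argument lead to the factor $(\log\log n)^2$ in the admissible dimension: the levels of {\tt PARTITION} and the iterations of {\tt REDUCE}. Each has $O(\log\log n)$ stages that lose a polylogarithmic factor in the radius. We leave open whether the range extends to $b=\Theta(\log n/\log\log n)$, and whether the diameter of an arbitrary graph can be approximated within a constant factor in $O(\log n)$ rounds and linear space.

\end{document}
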